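# Instance-Optimal Confidence Bounds for the Lowest Mean: From Aggregation to Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An upper confidence bound on the smallest of $K$ means can be sharpened by combining evidence across arms, but the best way to combine it depends on the unknown means. We determine how much can be gained, for Gaussian arms that are sampled equally often. We prove a lower bound for every mean vector, every $K$ and every confidence level. It applies to all procedures that treat the arms symmetrically, including those designed for that mean vector. We then give one test, free of tuning parameters, that matches the bound up to a universal factor in the sample size. The test asks whether the smoothed histogram of the empirical means could have come from arms that all lie above a threshold. It yields an instance-optimal confidence interval for the minimum, and a stopping rule that is instance-optimal up to the usual iterated logarithm. By contrast, union bounds, sample aggregation and likelihood ratio rules can all lose a factor of order $K/\ln K$.

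## 1 Introduction

We study what can be inferred about the lowest mean $\mu^*=\min_a\mu_a$ of $K$ distributions, or *arms*. Confidence intervals for such minima are the quantities propagated in game tree search and planning. The two ends of the interval behave differently. To show that $\mu^*$ is above a threshold $\gamma$, every arm has to be cleared. To show that it is below $\gamma$, weak evidence from many arms may be added up, even when no single arm can be shown to be low.

Kaufmann, Koolen and Garivier (2018) consider three ways of doing the latter. Their Box rule looks at each arm separately, their Aggregate rule pools the samples of a subset of arms, and their GLRT rule sums the evidence of all arms that look low. They compare these rules experimentally, and they ask what optimal behavior is at moderate confidence. Later bandit work has concentrated on the choice of arms to sample (Degenne and Koolen, 2019; Li and Cheung, 2026; Nameki et al., 2026). Here we isolate the question of inference by giving every arm the same number of samples.

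In this form the problem is that of testing many inequalities, which has a large literature. When the arms without signal sit exactly at the threshold, higher criticism attains the asymptotic detection boundary of sparse mixtures (Donoho and Jin, 2004; Cai and Wu, 2014). Arms above the threshold mask the signal. Moment selection (Andrews and Soares, 2010; Chernozhukov, Lee and Rosen, 2013) and conditional testing (Zhao, Small and Su, 2019) discard those that are clearly above it. Confidence regions for mixtures give further valid procedures (Brennan, Vinayak and Jamieson, 2020; Ignatiadis and Wager, 2022). The worst-case separation rate is known up to logarithmic factors (Juditsky and Nemirovski, 2002; Blanchard, Carpentier and Gutzeit, 2018). To our knowledge, no procedure has been shown to be competitive on *every* configuration of the means.

Our benchmark is the best valid test whose designer knows all the means, but not which arm carries which. Benchmarks of this kind are standard for bandits at moderate confidence (Simchowitz, Jamieson and Recht, 2017). We show that this knowledge is worth only a constant factor:

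> There are a universal constant $C$ and a single test of level $\delta$ with the following property. If any symmetric test of level $\delta$ detects $\mu^*<\gamma$ with probability $1/2$ from $n$ samples per arm, then this test does so with probability $1-\delta$ from $Cn$ samples per arm.

There is no factor depending on $K$, not even $\ln\ln K$. The means are arbitrary fixed numbers, and $\delta\le 1/4$ is arbitrary.

The first contribution is the lower bound behind this statement, which gives a formula for the optimal sample size up to a constant. The second is the matching test. The third is the resulting stopping rule and confidence interval. As a by-product we close the logarithmic gap in the worst-case rate of Blanchard et al. (2018).

Section 2 fixes the setting. Section 3 presents the lower bounds and shows that existing rules fall short of them. Section 4 introduces the test, and Section 5 derives the stopping rule and the confidence interval. Proofs not given in the text are in the appendices.

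## 2 Setup

Arm $a\in\{1,\dots,K\}$ produces independent $\mathcal N(\mu_a,1)$ samples. In each *round* we observe one sample of every arm, and $\hat\mu_a(n)$ is the empirical mean after $n$ rounds. The hypotheses are
$$\mathcal H_<=\{\mu\in\mathbb R^K:\mu^*<\gamma\}\qquad\text{and}\qquad\mathcal H_>=\{\mu\in\mathbb R^K:\mu^*>\gamma\}.$$
A *test* is a $[0,1]$-valued function of the data. A test, confidence bound or stopping rule is *symmetric* if relabeling the arms does not change it. Throughout, $\delta\in(0,1/4]$.

Let $\mu$ belong to one of the hypotheses. The **oracle time** $n^*(\mu,\delta)$ is the smallest $n\ge1$ for which some symmetric test $\psi$ based on $n$ rounds satisfies
$$\mathbb E_\mu[\psi]\ge\tfrac12\qquad\text{and}\qquad \mathbb E_\lambda[\psi]\le\delta\ \text{ for every $\lambda$ in the other hypothesis.}$$
The test may depend on $\mu$. By continuity, the second condition also holds when $\lambda^*=\gamma$.

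**Notation.** Given $n$ and $\gamma$, put
$$X_a=\sqrt n\,(\hat\mu_a(n)-\gamma),\qquad \theta_a=\sqrt n\,(\mu_a-\gamma),$$
so that $X\sim\mathcal N(\theta,I_K)$. By sufficiency, tests may be taken to be functions of $X$. We write $\varphi_s$ for the centered Gaussian density of variance $s$, $\Phi$ for the standard normal distribution function, and $Z$ for a standard Gaussian variable or vector. Norms are Euclidean, $u_+=\max(u,0)$ and $u_-=(-u)_+$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 3 Lower Bounds

We first describe when low arms can be seen. For $\theta\in\mathbb R^K$ and a finite positive measure $\Lambda$, define the smoothed histograms
$$p_\theta(y)=\sum_a\varphi_2(y-\theta_a),\qquad p_\Lambda(y)=\int\varphi_2(y-u)\,\Lambda(du).$$
We compare them in a Hellinger distance localized at the threshold by the weight $\omega(y)=1/(1+y^2)$:
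$$H(p,q)^2=\int(\sqrt p-\sqrt q)^2\,\omega\,dy,\qquad D(p)=\inf_{\Lambda\text{ on }[0,\infty)}H(p,p_\Lambda).$$
Thus $D(p)$ measures how far $p$ is from any histogram generated by arms above the threshold.

**Definition.** Let $x\ge1$ and $M=x+\sum_a e^{-(\theta_a)_+^2/64}$. The vector $\theta$ is **$x$-visible** if at least one of the following holds:

- **(V1)** $D(p_\theta)\ge5\sqrt x$.
- **(V2)** Some nonempty $S\subseteq\{a:\theta_a<0\}$ satisfies $\ \sum_{a\in S}\theta_a^2\ge80\big(|S|\ln(eM/|S|)+x\big)$.

The number $M$ is a soft count of the arms that are not far above the threshold. Condition (V2) says that a group of arms stands out from these. Condition (V1) can hold when no group does.

**Theorem 1.** *There is a universal integer $C_0$ with the following property. Let $\mu\in\mathcal H_<$, $n^*=n^*(\mu,\delta)$ and $n\ge C_0n^*$. Then $\theta=\sqrt n(\mu-\gamma)$ is $x$-visible whenever*
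$$1\le x\le \frac{n\ln(1/\delta)}{C_0\,n^*}.$$

In particular, if $\theta$ is not $\ln(1/\delta)$-visible after $n$ rounds, then every symmetric test needs more than $n/C_0$ rounds. The other hypothesis is much simpler.

**Lemma 2.** *Let $\gamma<\mu_1\le\dots\le\mu_K$. Then $n^*(\mu,\delta)\,(\mu_j-\gamma)^2\ge c\ln(j/\delta)$ for every $j$.*

Both results are proved in Appendix A.

### 3.1 Sketch of the Proof of Theorem 1

Smoothing a successful test gives a symmetric Lipschitz function whose expectation separates $\theta$ from all nonnegative vectors. We show that no such function exists when $\theta$ is not visible.

Since (V2) fails, the negative coordinates have Gaussian tails after a small correction. We add a sample of the positive coordinates to them, so as to form a single cluster. Once shuffled, the observations of such a cluster behave like independent draws from a mixture. It then suffices to approximate this mixture by one supported on $[0,\infty)$.

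If no good approximation existed, duality would give an entire function that is nonpositive on $[0,\infty)$ and has a large sum over the cluster. To contradict the failure of (V1), we must damp this function away from the threshold. The difficulty is that damping can destroy delicate cancellations on the negative axis. Lemma 12 removes all sign changes there while keeping control of the growth of the function. After that, damping can only help.

### 3.2 Existing Rules Do Not Match the Bound

Call a test of $\mathcal H_>$ *monotone* if it is nonincreasing in every $X_a$. Higher criticism is monotone. So is the conditional probability, given $X$, that the Box, Aggregate or GLRT statistic for $\mathcal H_<$ has crossed its threshold by round $n$. Indeed, these statistics are nonincreasing in every sample, and the residuals are independent of $X$.

Call a test *order-valid* if it keeps level $\delta$ whenever the $X_a$ are independent with densities $r_a\varphi_1$, for nondecreasing functions $r_a$. This class contains all monotone tests of level $\delta$. It also contains the conditional tests that discard the arms above a fixed cutoff before applying a monotone test.

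**Proposition 3.** *Fix $\delta\le0.1$. Let $K$ be even and large enough, $0<\Delta\le1/2$ and $2\le B\le\sqrt K$. Let half of the means equal $\gamma-\Delta$ and the other half $\gamma+B\Delta$. Then, with $C_\delta$ depending only on $\delta$,*
$$n^*(\mu,\delta)\le\big\lceil C_\delta\,\Delta^{-2}(KB^4)^{-1/3}\big\rceil .$$
*Every symmetric monotone test of level $\delta$ needs at least $c\,\Delta^{-2}/\ln K$ rounds to reach power $1/2$. For $B=2$, the same holds for every symmetric order-valid test.*

For small $\Delta$, monotone rules therefore lose a factor of order $K/\ln K$ at $B=\sqrt K$. Discarding high arms does not remove the problem, since a factor $K^{1/3}/\ln K$ is still lost at $B=2$. The proof is in Appendix C.

## 4 The Deconvolution Test

We use one statistic for each visibility condition. For (V1) it is $D(\hat p)$, where
$$\hat p(y)=\sum_a\varphi_1(y-X_a)$$
has expectation $p_\theta(y)$. Computing $D(\hat p)^2$ is a convex minimization over $\Lambda$. For (V2), let $N=\#\{a:X_a<1\}$ and
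$$A(X)=\max_{\emptyset\ne S\subseteq\{a:X_a<0\}}\Big[\frac14\sum_{a\in S}X_a^2-|S|\ln\frac{24N}{|S|}\Big],$$
with $\max\emptyset=-\infty$. This maximum is found by sorting. The evidence for each hypothesis is
$$\boxed{\;V_n^<(\gamma)=\max\big\{A(X),\,(D(\hat p)-2)_+^2\big\},\qquad V_n^>(\gamma)=\tfrac12\big(\min_aX_a\big)_+^2.\;}$$

The statistic $A$ combines the union bound over subsets of Kaufmann et al. (2018) with the conditioning of Zhao et al. (2019), and $V_n^>$ is the usual Box statistic. Minimum Hellinger distance goes back to Beran (1977), and smoothing both data and model to Basu and Lindsay (1994). That Gaussian smoothing can give parametric rates is studied by Goldfeld et al. (2020). Here smoothing and localization together make the critical values independent of $K$.

**Theorem 4.** *For every $\mu$, $n$ and $x>0$,*
$$\mathbb P_\mu\big(\exists\gamma\le\mu^*:V_n^<(\gamma)\ge x\big)\le e^{-x},\qquad \mathbb P_\mu\big(\exists\gamma\ge\mu^*:V_n^>(\gamma)\ge x\big)\le e^{-x}.$$

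**Lemma 5.** *If $\theta$ is $x$-visible, then $\mathbb P_\mu(V_n^<(\gamma)\ge x)\ge1-e^{-x}$.*

Both are proved in Appendix B. With the lower bounds, they give the main result.

**Theorem 6.** *There is a universal integer $C_0$ with the following property. Let $\mu\in\mathcal H_m$ with $m\in\{<,>\}$, and let $n^*=n^*(\mu,\delta)$. For every $n\ge C_0n^*$,*
$$\mathbb P_\mu\big(V_n^m(\gamma)\ge x\big)\ge1-e^{-x},\qquad\text{where}\quad x=\frac{n\ln(1/\delta)}{C_0\,n^*}.$$
*In particular, the test $\{V_n^m(\gamma)\ge\ln(1/\delta)\}$ has level $\delta$, and its power is at least $1-\delta$ from round $C_0n^*$ on.*

*Proof.* For $\mathcal H_<$, combine Theorem 1 and Lemma 5. For $\mathcal H_>$, sort the means. After enlarging $C_0$, Lemma 2 gives $\theta_j^2\ge16(x+\ln j)$. Hence
$$\sum_j\mathbb P(X_j<\sqrt{2x})\le\sum_je^{-\theta_j^2/8}\le e^{-2x}\sum_jj^{-2}\le e^{-x}.\qquad\blacksquare$$

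We also obtain the announced formula. For $\mu\in\mathcal H_<$, let $n_{\rm vis}$ be the first round at which $\theta$ is $\ln(1/\delta)$-visible. Since $V_n^<$ is symmetric, Theorems 1 and 4 and Lemma 5 give
$$n^*(\mu,\delta)\le n_{\rm vis}\le C_0\,n^*(\mu,\delta).$$

## 5 Optimal Stopping Rule and Confidence Intervals

### 5.1 The Stopping Rule

Let $x_r=\ln(2(r+1)^2/\delta)$. Let $\tau$ be the first round of the form $2^r$, $r\ge0$, at which $V^<_{2^r}(\gamma)$ or $V^>_{2^r}(\gamma)$ reaches $x_r$. We recommend the hypothesis with the larger evidence. A rule is *$\delta$-correct* if it errs with probability at most $\delta$ on both hypotheses.

**Theorem 7.** *This rule is $\delta$-correct. For every $\mu\in\mathcal H_<\cup\mathcal H_>$, with $n^*=n^*(\mu,\delta)$,*
$$\mathbb E_\mu[\tau]\le C\,n^*\Big(1+\frac{\ln\ln(16n^*)}{\ln(1/\delta)}\Big).$$
*Every symmetric $\delta$-correct rule that stops after $\tau'\ge1$ rounds has $\mathbb E_\mu[\tau']\ge n^*/5$.*

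The proof is in Appendix C. The iterated logarithm is the price of not knowing the time scale. It cannot be removed on all instances even when $K=1$ (Farrell, 1964).

### 5.2 The Confidence Interval

Inverting the two tests gives
$$\mathrm L_n=\min_a\hat\mu_a(n)-\sqrt{2\ln(1/\delta)/n},\qquad \mathrm U_n=\inf\{\gamma:V_n^<(\gamma)\ge\ln(1/\delta)\}.$$

**Theorem 8.** *Each of the bounds $\mathrm L_n\le\mu^*$ and $\mu^*\le\mathrm U_n$ holds with probability at least $1-\delta$. Let $\mathrm U'$ be any symmetric upper confidence bound on the minimum, based on $n_0$ rounds, with coverage $1-\delta$ on all of $\mathbb R^K$. Then for all $\mu\in\mathbb R^K$, $q\in\mathbb R$ and $n\ge C_0n_0$,*
$$\mathbb P_\mu(\mathrm U'\le q)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_\mu(\mathrm U_n\le q)\ge1-\delta .$$
*The mirror statement holds for $\mathrm L_n$.*

*Proof.* Coverage is Theorem 4. For the threshold $\gamma=q$, the test $\mathbf 1\{\mathrm U'\le q\}$ has level $\delta$ on $\mathcal H_>$ and on its closure. If its power at $\mu$ is at least $1/2$, then $\mu\in\mathcal H_<$ and $n^*(\mu,\delta)\le n_0$. Apply Theorem 6. The argument for $\mathrm L_n$ is the same. ∎

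### 5.3 The Worst-Case Rate

Blanchard et al. (2018) ask how large $\|\theta_-\|^2$ must be for $\theta$ to be distinguishable from the nonnegative orthant in the worst case, at fixed error probability. They show that order $K$ suffices and that order $K/\ln^3K$ is necessary. Their lower bound is the true rate.

**Corollary 9.** *Let $K\ge2$ and $1\le x\le\sqrt K$. If $\|\theta_-\|^2\ge CK/\ln^3K$, then $\mathbb P_\mu(V_n^<(\gamma)\ge x)\ge1-e^{-x}$.*

The proof is in Appendix C.

## 6 Discussion

For Gaussian arms sampled equally often, we have characterized the number of samples needed to locate the lowest mean relative to a threshold, on every instance and at every confidence level. One procedure attains it up to a constant. Aggregation handles low arms that stand out, deconvolution handles those that do not, and Theorem 1 shows that no other device gains more than a constant factor.

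The result has three limits. First, the critical values are explicit and moderate, but the constant $C_0$ given by our proof is very large. Second, the test relies on independent Gaussian noise of known variance. Proposition 3 shows that some reliance on the exact noise law is necessary for optimality. Third, we have not treated adaptive sampling, so the moderate-confidence question of Kaufmann et al. is answered only for equal allocation. Extensions to other order statistics and to alternating minima and maxima also remain open.

## References

- D. Andrews and G. Soares (2010). Inference for parameters defined by moment inequalities using generalized moment selection. *Econometrica*.
- A. Basu and B. Lindsay (1994). Minimum disparity estimation for continuous models. *Ann. Inst. Statist. Math.*
- R. Beran (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.*
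- G. Blanchard, A. Carpentier and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Statist.*
- J. Brennan, R. K. Vinayak and K. Jamieson (2020). Estimating the number and effect sizes of non-null hypotheses. *ICML*.
- T. Cai and Y. Wu (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inf. Theory*.
- V. Chernozhukov, S. Lee and A. Rosen (2013). Intersection bounds: estimation and inference. *Econometrica*.
- R. Degenne and W. Koolen (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- D. Donoho and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*
- R. Farrell (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*
- Z. Goldfeld, K. Greenewald, J. Niles-Weed and Y. Polyanskiy (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*.
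- Y. Han and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv preprint.
- N. Ignatiadis and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. *JASA*.
- A. Juditsky and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.*
- E. Kaufmann, W. Koolen and A. Garivier (2018). Sequential test for the lowest mean: from Thompson to Murphy sampling. *NeurIPS*.
- Z. Li and W. C. Cheung (2026). Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.
- S. Nameki, A. Nakamura, J. Komiyama and K. Tabata (2026). An efficient algorithm for thresholding Monte Carlo tree search. arXiv:2601.22600.
- R. Peyre (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*.
- H. Salman et al. (2019). Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*.
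- M. Simchowitz, K. Jamieson and B. Recht (2017). The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*.
- Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*
- Q. Zhao, D. Small and W. Su (2019). Multiple testing when many p-values are uniformly conservative. *JASA*.

## A Proofs for the Lower Bounds

We call an entire function a *certificate* if it is real on $\mathbb R$ and nonpositive on $[0,\infty)$.

### A.1 Three Analytic Lemmas

**Lemma 10.** *For $s\ge1$, the map $u\mapsto\big(\sum_a\varphi_s(\cdot-u_a)\big)^{1/2}$ is $\frac12$-Lipschitz from $\mathbb R^K$ to $L^2(dy)$.*

*Proof.* By Cauchy–Schwarz, the square of its derivative in direction $v$ is at most $\frac14\sum_av_a^2\,(\varphi_s'^2/\varphi_s)(y-u_a)$. This integrates to $\|v\|^2/(4s)$. ∎

**Lemma 11.** *Let $g$ be a certificate with $|g(s+ir)|\le\Gamma(s)e^{r^2/8}$ for all real $s,r$, where $\Gamma/\omega$ is bounded. Then for all $\theta$,*
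$$\sum_ag(\theta_a)\le3D(p_\theta)\Big(\int\frac{\Gamma^2}{\omega}\,p_\theta\Big)^{1/2}+2D(p_\theta)^2\sup\frac\Gamma\omega .$$

*Proof.* The function $h(y)=\mathbb E\,g(y+i\sqrt2Z)$ is real and satisfies $|h|\le\sqrt2\,\Gamma$. Let $Z'$ be an independent copy of $Z$. By the mean value property,
$$\int h(y)\varphi_2(y-u)\,dy=\mathbb E\,g\big(u+\sqrt2(Z'+iZ)\big)=g(u).$$
So $\sum_ag(\theta_a)\le\int h\,(p_\theta-p_\Lambda)$ for every $\Lambda$ on $[0,\infty)$. Now write $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$, apply Cauchy–Schwarz to the first term, and take the infimum over $\Lambda$. ∎

By the Markov–Lukács theorem, a polynomial certificate has the form $-zP(z)^2-Q(z)^2$. Dropping $Q^2$ gives a larger certificate that is nonnegative on the negative axis. The next lemma achieves the same for entire functions, with control of their growth.

**Lemma 12.** *For every certificate $f$ there is a certificate $\tilde f$ such that $\tilde f\ge f$ on $\mathbb R$, $\tilde f\ge0$ on $(-\infty,0]$, and*
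$$\max_{|z|\le\rho/2}|\tilde f(z)|\le8\max_{|z|=\rho}|f(z)|\qquad\text{for all }\rho>0 .$$

*Proof.* Let $E=\{s>0:f(-s^2)>0\}$. Assume first that $E$ has finitely many components $(a_j,b_j)$. For $\operatorname{Re}u>0$ put
$$J(u)=\int_E\frac{u}{u^2+s^2}\,ds .$$
Then $e^{2iJ(u)}=G(u):=\prod_j\beta_u(b_j)/\beta_u(a_j)$, where $\beta_u(s)=\frac{u+is}{u-is}$, $\beta_u(0)=1$ and $\beta_u(\infty)=-1$. The function $G$ is rational and $G(-u)=1/G(u)$. Therefore
$$R(u^2):=\sin^2J(u)=\tfrac14\big(2-G(u)-1/G(u)\big)$$
defines a rational function $R$ of $z=u^2$. Its finite poles are simple and lie at points $-s^2$, where $s\in(0,\infty)$ is an endpoint of $E$. These points are zeros of $f$, so $\tilde f=Rf$ is entire.

*Signs.* For $z>0$, the number $J$ is real, so $R\in[0,1]$ and $f\le\tilde f\le0$. For $z=-v^2$ with $v>0$ not an endpoint, $G(iv)$ is real, and it is negative exactly when $v\in E$. So on the negative axis $R\ge1$ where $f>0$, and $R\le0$ where $f<0$. In both cases $\tilde f\ge\max(f,0)$. Continuity covers the remaining points.

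*Growth.* Let $u=|u|e^{i\alpha}$ with $|\alpha|<\pi/2$. The imaginary part of the integrand of $J$ is $\operatorname{Im}(u)(s^2-|u|^2)/|u^2+s^2|^2$. It changes sign only at $s=|u|$. Its integral over $(0,\infty)$ vanishes, because the full integral equals $\pi/2$. Hence $|\operatorname{Im}J|$ is largest for $E=(0,|u|)$, which gives
$$|R(u^2)|\le e^{2|\operatorname{Im}J(u)|}\le\max\big\{|\beta_u(|u|)|,\,|\beta_u(|u|)|^{-1}\big\}=\frac{1+|\sin\alpha|}{\cos\alpha}.$$
On the circle $|z|=\rho$ we have $|z+\rho|=2\rho\cos\alpha$, so $|(z+\rho)\tilde f(z)|\le4\rho|f(z)|$. The maximum principle gives the stated bound.

If $E$ has infinitely many components, they tend to infinity, because the zeros of $f$ are isolated. Apply the construction to the first $k$ components. The growth bound is unchanged, and the sign conditions hold on $[-b_k^2,\infty)$. By Montel's theorem a subsequence converges locally uniformly as $k\to\infty$, and the limit has all the required properties. ∎

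### A.2 Vectors That Are Not Visible

From now on fix
$$\eta=10^{-5},\qquad\pi(u)=e^{-u_+^2/16}.$$
A certificate is *admissible* if $|f(z)|\le e^{\eta|z|^2}$ on $\mathbb C$.

**Lemma 13.** *Suppose $\theta$ is not $x$-visible. Let $t=\sqrt{160\ln(eM/x)}$ and $\theta'_a=\max(\theta_a,-t)$. Then:*

*(a) $\|\theta-\theta'\|^2\le160x$ and $\|\theta_-\|^2\le80(M+x)$;*

*(b) $\sum_{a:\theta_a<0}e^{\theta_a'^2/320}\le4M$;*

*(c) $\sum_a\pi(\theta'_a)f(\theta'_a)\le C\sqrt{Mx}$ for every admissible $f$.*

*Proof.* (a) Sort the negative coordinates as $\theta_1\le\theta_2\le\cdots$. There are at most $M$ of them. Since (V2) fails, for each such index $k$,
$$\sum_{a\le k}\theta_a^2<80\big(k\ln(eM/k)+x\big).\tag{1}$$
As $k\ln(eM/k)\le M$, this gives the second bound. For $k\ge x$ it also gives $\theta_k^2<160\ln(eM/k)\le t^2$. So the number $k$ of modified coordinates is less than $x$. If $k\ge1$, then (1) yields
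$$\|\theta-\theta'\|^2\le\sum_{a\le k}(\theta_a^2-t^2)\le80\big(k\ln(x/k)+x\big)\le160x .$$

(b) Every negative coordinate now satisfies $\theta_k'^2\le160\ln(eM/k)$. The sum is therefore at most $\sum_{k\le M}\sqrt{eM/k}\le4M$.

(c) Since (V1) fails, part (a) and Lemma 10 give $D(p_{\theta'})\le12\sqrt x$. Define the window
$$w(z)=\int_{-t}^0e^{-(z-u)^2/16}\,du\Big/\int_{-t}^0e^{-u^2/16}\,du .$$
On $\mathbb R$ it is positive, unimodal and symmetric about $-t/2$, with $1\le w\le2$ on $[-t,0]$. It satisfies $w(s)\le\pi(s)$ for $s\ge0$. By symmetry, $w(s)\le e^{-s^2/64}$ for $s\le-2t$. Moreover $|w(s+ir)|\le w(s)e^{r^2/16}$.

Let $g=w\tilde f$, with $\tilde f$ from Lemma 12. On $[-t,0]$ we have $g\ge\tilde f\ge f$. On $[0,\infty)$ we have $0\ge g\ge\pi\tilde f\ge\pi f$. So $g$ is a certificate, and it suffices to bound $\sum_ag(\theta'_a)$. Lemma 11 applies with $\Gamma(s)=8w(s)e^{4\eta s^2}$, and we bound its two terms.

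Outside $[-2t,0]$, the ratio $\Gamma/\omega$ is at most $C$. Inside, it is at most $16(1+4t^2)e^{16\eta t^2}$, and $16\eta t^2\le0.03\ln(eM/x)$. Hence $\sup\Gamma/\omega\le C\sqrt{M/x}$.

Next, $\Gamma(y)^2/\omega(y)$ is at most $Ce^{9\eta y^2}$ everywhere, and at most $Ce^{-y^2/16}$ for $y\ge0$. Also $\varphi_2(y-u)\le\varphi_2(y)e^{-u^2/4}$ when $y\le0\le u$. Gaussian integration then gives
$$\int\frac{\Gamma(y)^2}{\omega(y)}\varphi_2(y-u)\,dy\le\begin{cases}Ce^{10\eta u^2},&u<0,\\ Ce^{-u^2/20},&u\ge0.\end{cases}$$
By (b) and the definition of $M$, it follows that $\int\Gamma^2p_{\theta'}/\omega\le CM$. Both terms in Lemma 11 are thus at most $C\sqrt{Mx}$. ∎

### A.3 Shuffling a Cluster

The first part of the next lemma, including its proof, is the permanent bound of Han and Niles-Weed (2024). For the second part we use the following inequality of Peyre (2018), valid for probability measures $P,Q$ and the quadratic Wasserstein distance $W_2$:
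$$W_2(P,Q)\le2\sup\Big\{\int h\,d(Q-P):\int h'^2\,dP\le1\Big\}.\tag{2}$$

**Lemma 14.** *Let $\sigma>0$ and $u\in\mathbb R^m$ satisfy $m^{-2}\sum_{a,b}e^{(u_a-u_b)^2/\sigma^2}\le3/2$. Put $P_a=\varphi_{\sigma^2}(\cdot-u_a)$ and $P=\frac1m\sum_aP_a$. Let $\Pi$ be the density of $u+\sigma Z$ after a uniformly random permutation of its coordinates. Then:*

*(a) $\int\Pi^2/P^{\otimes m}\le2$;*

*(b) for every symmetric $1$-Lipschitz $F$ and every density $Q$ with finite second moment,*
$$\mathbb E\,F(u+\sigma Z)\le\mathbb E_{Q^{\otimes m}}F+\sqrt2\,\sigma\Big(1+2\sqrt{m\,\chi^2(Q\|P)}\Big).$$

*Proof.* (a) The integral equals $\operatorname{perm}(G)/m!$, where $G_{ab}=\int P_aP_b/P$. The matrix $G/m$ is positive semidefinite with unit row sums, so it has an eigenvalue $\lambda_1=1$. By convexity of $v\mapsto1/v$,
$$\frac1m\sum_a\int\frac{P_a^2}{P}\le\frac1{m^2}\sum_{a,b}\int\frac{P_a^2}{P_b}\le\frac32.\tag{3}$$
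So the other eigenvalues $\lambda_2,\dots,\lambda_m$ sum to at most $1/2$.

Let $\zeta$ be a circular complex Gaussian vector with covariance $G$, and let $E_i$ be independent standard exponential variables. Wick's formula and the AM–GM inequality give
$$\operatorname{perm}(G)=\mathbb E\prod_a|\zeta_a|^2\le\mathbb E\Big(\sum_i\lambda_iE_i\Big)^m=m!\sum_{k_1+\dots+k_m=m}\prod_i\lambda_i^{k_i}\le m!\prod_{i\ge2}\frac1{1-\lambda_i}\le2\,m!.$$

(b) The Gaussian Poincaré inequality, Cauchy–Schwarz and (3) give
$$\operatorname{Var}_Ph=\frac1m\sum_a\Big[\operatorname{Var}_{P_a}h+\Big(\int h\,(P_a-P)\Big)^2\Big]\le\sigma^2\int h'^2P+\frac12\operatorname{Var}_Ph .$$
So $P$ satisfies a Poincaré inequality with constant $2\sigma^2$, and by tensorization so does $P^{\otimes m}$. By symmetry of $F$, part (a) and Cauchy–Schwarz,
$$\mathbb EF(u+\sigma Z)=\mathbb E_\Pi F\le\mathbb E_{P^{\otimes m}}F+\sqrt2\,\sigma .$$
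Coupling the coordinates independently gives $\mathbb E_{P^{\otimes m}}F\le\mathbb E_{Q^{\otimes m}}F+\sqrt m\,W_2(P,Q)$. Finally, (2) and the Poincaré inequality give $W_2(P,Q)\le2\sqrt{2\sigma^2\chi^2(Q\|P)}$. ∎

### A.4 Hiding the Low Arms

**Proposition 15.** *Let $\sigma^2=2/\eta$. If $\theta$ is not $x$-visible, then every symmetric $1$-Lipschitz $F:\mathbb R^K\to\mathbb R$ satisfies*
$$\mathbb E\,F(\theta+\sigma Z)\le\sup_{\nu\in[0,\infty)^K}\mathbb E\,F(\nu+\sigma Z)+C\sqrt x .$$

*Proof.* If $M<2x$, take $\nu=\theta_+$ and use Lemma 13(a). So assume $M\ge2x$. Replacing $\theta$ by $\theta'$ changes the left side by at most $\sqrt{160x}$ and leaves $M$ unchanged. We make this replacement and drop the prime.

*Step 1: thinning.* Let $\xi_a$ be independent Bernoulli variables with means $\pi_a=\pi(\theta_a)$. In particular $\xi_a=1$ whenever $\theta_a\le0$. Put $r_j=\sum_a(\xi_a-\pi_a)\theta_a^j$. By Lemma 13(b) and the definition of $M$,
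$$\mathbb E\sum_a\xi_ae^{\theta_a^2/320}\le5M,\qquad\mathbb E\sum_{j\ge0}\frac{(4\eta)^j}{j!}r_j^2=\sum_a\pi_a(1-\pi_a)e^{4\eta\theta_a^2}\le M .$$
By Markov's inequality we can fix $\xi$ so that the two sums are at most $15M$ and $3M$.

Let $f=\sum_jf_jz^j$ be admissible. Integrating $|f|^2$ against the probability density proportional to $e^{-4\eta|z|^2}$ on $\mathbb C$ gives $\sum_jf_j^2\,j!/(4\eta)^j\le2$. By Cauchy–Schwarz, $|\sum_jf_jr_j|\le\sqrt{6M}$. With Lemma 13(c), this shows that
$$\sum_a\xi_af(\theta_a)\le C\sqrt{Mx}\qquad\text{for every admissible }f.\tag{4}$$

*Step 2: forming a cluster.* For $j\ge0$ let $I_j=\{a:\lfloor(\theta_a)_+\rfloor=j\}$, and let $j_0$ maximize $|I_j|e^{-j^2/128}$. Put $S=\{a:\xi_a=1\}\cup I_{j_0}$ and $m=|S|$. We have
$$M/2\le\sum_j|I_j|e^{-j^2/64}\le12\,|I_{j_0}|e^{-j_0^2/128},$$
and therefore
$$Me^{j_0^2/128}\le24m.\tag{5}$$
Arms of $S$ with $\xi_a=0$ satisfy $|\theta_a-j_0|<1$. Using $(\theta_a-j_0)^2\le2\theta_a^2+2j_0^2$ for the others,
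$$\frac1m\sum_{a\in S}e^{(\theta_a-j_0)^2/640}\le\frac{15Me^{j_0^2/320}}m+2\le362 .$$
Jensen's inequality now gives
$$\frac1{m^2}\sum_{a,b\in S}e^{(\theta_a-\theta_b)^2/\sigma^2}\le362^{2560/\sigma^2}\le\frac32,\qquad v:=\frac1m\sum_{a\in S}\theta_a^2\le2j_0^2+7600 .$$
So Lemma 14 applies to $(\theta_a)_{a\in S}$. Let $P$ be the corresponding mixture.

*Step 3: duality.* Let $\mathcal Q$ be the convex hull of the densities $\varphi_{\sigma^2}(\cdot-u)$, $u\ge0$, and let $\varepsilon^2=\inf_{Q\in\mathcal Q}\chi^2(Q\|P)$. We claim that
$$\sqrt m\,\varepsilon\le C\sqrt x.\tag{6}$$
Assume $\varepsilon>0$. In $L^2(P)$, project the constant $1$ onto the closure of $\{Q/P:Q\in\mathcal Q\}$. This gives $h$ with $\int h^2P=1$ and $\int hP-\int hQ\ge\varepsilon$ for all $Q\in\mathcal Q$. Put $f_0(z)=\int h(y)\varphi_{\sigma^2}(y-z)\,dy$.

By Jensen's inequality and $(y-u)^2\le\frac32y^2+3u^2$,
$$P(y)\ge\varphi_{\sigma^2}(0)\exp\Big(-\frac{3y^2}{4\sigma^2}-\frac{3v}{2\sigma^2}\Big).$$
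Hence, for $z=s+ir$,
$$|f_0(z)|^2\le\int\frac{|\varphi_{\sigma^2}(y-z)|^2}{P(y)}\,dy\le\kappa^2e^{(3s^2+r^2)/\sigma^2},\qquad\kappa^2:=\sqrt2\,e^{3v/(2\sigma^2)}.$$
So $f_0$ is entire and $|f_0(z)|\le\kappa e^{\eta|z|^2}$. By the bound on $v$ and (5), $1\le\kappa^2\le2e^{j_0^2/128}\le48m/M$.

The number $b=\sup_{u\ge0}f_0(u)$ satisfies $-\kappa\le f_0(0)\le b\le\int hP-\varepsilon\le1$. Therefore $f=(f_0-b)/(2\kappa)$ is admissible, and
$$\frac{\varepsilon\sqrt{mM}}{14}\le\frac{m\varepsilon}{2\kappa}\le\sum_{a\in S}f(\theta_a)\le\sum_a\xi_af(\theta_a).$$
The last step holds because arms with $\xi_a=0$ have $\theta_a>0$. Now (4) gives (6).

*Step 4: conclusion.* Average $F$ over the noisy coordinates outside $S$, whose means are positive. The result is a symmetric $1$-Lipschitz function on $\mathbb R^S$. For $Q\in\mathcal Q$, its expectation under $Q^{\otimes m}$ is an average of values $\mathbb EF(\nu+\sigma Z)$ with $\nu\in[0,\infty)^K$. Lemma 14(b) and (6) finish the proof. ∎

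### A.5 Proofs of Theorem 1 and Lemma 2

We use a standard consequence of the Neyman–Pearson lemma, familiar from randomized smoothing (Salman et al., 2019). If $\psi$ is a test that is not almost everywhere constant and $s>0$, then
$$u\mapsto s\,\Phi^{-1}\big(\mathbb E\,\psi(u+sZ)\big)\quad\text{is $1$-Lipschitz.}\tag{7}$$

*Proof of Theorem 1.* Express the oracle test in the units of round $n$. It becomes a symmetric function $\psi$ of an observation with law $\mathcal N(\theta,(n/n^*)I_K)$. Take $\sigma$ as in Proposition 15 and $C_0\ge2\sigma^2$, and put $s^2=n/n^*-\sigma^2\ge n/(2n^*)$. Let $F$ be the symmetric function in (7), and let $\bar F(\nu)=\mathbb EF(\nu+\sigma Z)$.

At a mean vector $\nu$, the oracle test has expectation $\mathbb E\,\Phi(F(\nu+\sigma Z)/s)$. Since $\operatorname{Var}F(\nu+\sigma Z)\le\sigma^2$, we have $|F(\nu+\sigma Z)-\bar F(\nu)|\le10\sigma$ with probability at least $0.99$. The power and level conditions therefore give, for all $\nu\in[0,\infty)^K$,
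$$\bar F(\theta)\ge s\,\Phi^{-1}(0.49)-10\sigma,\qquad\bar F(\nu)\le s\,\Phi^{-1}(\delta/0.99)+10\sigma .$$
As $\delta\le1/4$, it follows that
$$\bar F(\theta)-\sup_{\nu\in[0,\infty)^K}\bar F(\nu)\ge c\sqrt{\frac{n\ln(1/\delta)}{n^*}}-20\sigma\ge\big(c\sqrt{C_0}-20\sigma\big)\sqrt x .$$
For $C_0$ large enough, this contradicts Proposition 15 unless $\theta$ is $x$-visible. ∎

*Proof of Lemma 2.* Take $n=n^*$ and let $\psi$ be the oracle test. Moving the first mean to $\gamma$ and using (7) gives $\theta_j^2\ge\theta_1^2\ge\Phi^{-1}(\delta)^2\ge c\ln(1/\delta)$.

Next let $Q$ be the law obtained by moving a uniformly chosen arm among the first $j$ to $\gamma$. Under $\mathbb P_\mu$, the $j$ likelihood ratios are independent, with mean $1$ and second moments $e^{\theta_a^2}$. So $\chi^2(Q\|\mathbb P_\mu)\le e^{\theta_j^2}/j$. Since
$$\tfrac14\le\mathbb E_\mu\psi-\mathbb E_Q\psi\le\tfrac12\sqrt{\chi^2(Q\|\mathbb P_\mu)},$$
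we get $\ln j\le\theta_j^2+\ln4\le\theta_j^2+\ln(1/\delta)$. Combine the two bounds. ∎

## B Analysis of the Deconvolution Test

A Gaussian integral gives
$$\mathbb E\,\varphi_1(y-X_a)^2=(3\pi)^{-1/2}e^{-(y-\theta_a)^2/12}\,\varphi_2(y-\theta_a),$$
where $\pi$ denotes the usual constant in this appendix. By independence,
$$\mathbb E\big(\sqrt{\hat p(y)}-\sqrt{p_\theta(y)}\big)^2\le\frac{\operatorname{Var}\hat p(y)}{p_\theta(y)}\le\frac1{\sqrt{3\pi}}\max_ae^{-(y-\theta_a)^2/12}.\tag{8}$$
We also use Gaussian concentration: a $\frac12$-Lipschitz function of $X$ exceeds its mean by $r$ with probability at most $e^{-2r^2}$.

### B.1 Proof of Theorem 4

For $V_n^>$, the event forces $\sqrt n(\hat\mu_a(n)-\mu_a)\ge\sqrt{2x}$ for a fixed arm $a$ of lowest mean. This has probability at most $e^{-x}$. For $V_n^<$, we show that each of its two components contributes at most $e^{-x}/2$.

*The statistic $D$.* Compute $\hat p$ and $p_\theta$ at the threshold $\mu^*$, so that $\theta\in[0,\infty)^K$. Lowering the threshold translates both functions to the right by some $u\ge0$, and $\omega(y+u)\le\omega(y_+)$. So for all $\gamma\le\mu^*$ simultaneously, the statistic $D$ is at most
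$$H_*=\Big(\int\big(\sqrt{\hat p}-\sqrt{p_\theta}\big)^2\,\omega(y_+)\,dy\Big)^{1/2}.$$
By (8), $\mathbb EH_*^2\le1+\pi/(2\sqrt{3\pi})\le1.23^2$. By Lemma 10, $H_*$ is $\frac12$-Lipschitz in $X$. Hence
$$\mathbb P(H_*\ge2+\sqrt x)\le e^{-2(0.77+\sqrt x)^2}\le e^{-x}/2 .$$

*The statistic $A$.* For integers $u\ge0$ put $Y_a^u=-\sqrt n(\hat\mu_a(n)-\mu^*)-u$ and $J_u=\{a:Y_a^u>0\}$. Given $\gamma\le\mu^*$, take $u=\lfloor\sqrt n(\mu^*-\gamma)\rfloor$. Then $-X_a\le Y_a^u<1-X_a$, so $\{a:X_a<0\}\subseteq J_u$ and $|J_u|\le N$. If $A(X)\ge x$, some $S\subseteq J_u$ of size $k\ge1$ therefore satisfies
$$\frac14\sum_{a\in S}(Y_a^u)^2\ge y_k:=x+k\ln\frac{24|J_u|}k.\tag{9}$$

Fix $u$ and condition on $J_u$. The variables $Y_a^u$, $a\in J_u$, are independent Gaussians of mean at most $-u$, conditioned to be positive. Their tails satisfy $\mathbb P(Y^u_a>y\mid J_u)\le e^{-uy-y^2/2}$. So $E_a=uY_a^u+(Y_a^u)^2/2$ is stochastically smaller than a standard exponential variable, and $\mathbb E[e^{E_a/2}\mid J_u]\le2$.

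Since $y_k\ge1$, inequality (9) implies $\sum_{a\in S}Y_a^u\ge2$, and thus $\frac12\sum_{a\in S}E_a\ge u+y_k$. For a given $S$ this has conditional probability at most $2^ke^{-u-y_k}$. There are at most $(e|J_u|/k)^k$ subsets of size $k$. The total probability is at most
$$e^{-x}\sum_{u\ge0}e^{-u}\sum_{k\ge1}(e/12)^k\le e^{-x}/2.\qquad\blacksquare$$

### B.2 Proof of Lemma 5

Suppose (V1) holds. By (8), $\mathbb EH(\hat p,p_\theta)^2\le\pi/\sqrt{3\pi}\le1.1^2$. So $H(\hat p,p_\theta)\le1.1+\sqrt{x/2}$ with probability at least $1-e^{-x}$. On this event, the triangle inequality and $x\ge1$ give
$$D(\hat p)\ge5\sqrt x-1.1-\sqrt{x/2}\ge2+\sqrt x .$$

Suppose (V2) holds for a set $S$ of size $k\le M$. We have $\m{E}N=\sum_a\Phi(1-\theta_a)\le2(M-x)$, where the expectation is under $\mathbb P_\mu$. Chernoff's bound gives $\mathbb P(N\ge4M)\le e^{(e-1)\mathbb EN-4M}\le e^{-4x}$. Except with probability $e^{-2x}$, we also have
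$$\langle X_S,\theta_S\rangle/\|\theta_S\|\ge\|\theta_S\|-2\sqrt x\ge\|\theta_S\|/2 .$$
Then $S'=\{a\in S:X_a<0\}$ satisfies $\|X_{S'}\|\ge\|\theta_S\|/2$. When both events occur,
$$\frac14\|X_{S'}\|^2\ge5k\ln\frac{eM}k+5x,\qquad|S'|\ln\frac{24N}{|S'|}\le k\ln\frac{96M}k\le5k\ln\frac{eM}k .$$
Hence $A(X)\ge x$, except with probability $e^{-4x}+e^{-2x}\le e^{-x}$. ∎

## C Remaining Proofs

### C.1 Proof of Proposition 3

Put $a=\sqrt n\,\Delta$ and $b=Ba$.

*Upper bound.* The certificate $g(z)=-z(z-b)^2e^{-z^2/16}/(1+b^2)$ satisfies the assumption of Lemma 11 with $\Gamma(s)=Ce^{-s^2/32}$. We have $g(b)=0$, and $g(-a)\ge ca\min(1,b^2)$ when $a\le1$. Also $D(p_\theta)\le\sqrt K$, as the choice $\Lambda=0$ shows. For $a\le1$, Lemma 11 therefore gives
$$D(p_\theta)\ge c\sqrt K\min(a,B^2a^3).$$
Take $n=\lceil C_\delta\Delta^{-2}(KB^4)^{-1/3}\rceil$ with $C_\delta\ge1$. Then $a\le1$ for large $K$, and the right side is at least $c\sqrt{C_\delta}$ because $B\le\sqrt K$. So (V1) holds with $x=\ln(1/\delta)$ once $C_\delta$ is large. Theorem 4 and Lemma 5 give $n^*\le n$.

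*Lower bound.* Let $B=2$ and $a^2\le c/\ln K$, and let $\psi$ be symmetric and order-valid. Put $P=\frac12\varphi_1(\cdot+a)+\frac12\varphi_1(\cdot-2a)$. The ratio $r=P/\varphi_1$ is convex, with its minimum at $y_0=a/2-\ln2/(3a)$.

Let $Q$ be the density proportional to $r(\max(y,y_0))\varphi_1(y)$. Then $Q/\varphi_1$ is nondecreasing, so $\mathbb E_{Q^{\otimes K}}\psi\le\delta$. The total variation distance between $P$ and $Q$ is at most $\int_{-\infty}^{y_0}P\le\Phi(y_0+a)$. This is at most $0.01/K$ when $c$ is small. Hence $\mathbb E_{P^{\otimes K}}\psi\le0.11$. By Lemma 14(a) with $\sigma=1$ and Cauchy–Schwarz,
$$\mathbb E_\mu\psi=\mathbb E_\Pi\psi\le\sqrt{0.22}<1/2 .$$
For a monotone test, increasing $B$ can only decrease the power. ∎

### C.2 Proof of Theorem 7

By Theorem 4, the error probability is at most $\sum_re^{-x_r}\le\delta$.

Let $\ell=\ln(1/\delta)$ and $n_1=Cn^*(1+\ln\ln(16n^*)/\ell)$. Writing $2^r=yn^*$ with $y\ge1$, the threshold $x_r$ is at most a universal multiple of $\ell+\ln\ln(16n^*)+\ln y$. So for $C$ large enough, $2^r\ge n_1$ implies both $2^r\ge C_0n^*$ and $2^r\ell/(C_0n^*)\ge x_r$. For such $r$, Theorem 6 gives $\mathbb P_\mu(\tau>2^r)\le e^{-2^r/(C_0n^*)}$. Therefore
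$$\mathbb E_\mu[\tau]=1+\sum_{r\ge0}2^r\,\mathbb P_\mu(\tau>2^r)\le Cn_1 .$$

For the converse, let $n_0=\lceil4\mathbb E_\mu[\tau']\rceil\le5\mathbb E_\mu[\tau']$. Consider the test "stop by round $n_0$ and recommend the hypothesis containing $\mu$". It is symmetric and has level $\delta$. By Markov's inequality, its power is at least $3/4-\delta\ge1/2$. Hence $n^*\le n_0$. ∎

### C.3 Proof of Corollary 9

By Lemma 5, it suffices to bound $\|\theta_-\|^2$ when $\theta$ is not $x$-visible. For bounded $K$ this is Lemma 13(a), so let $K$ be large. We use the fast growth of the Chebyshev polynomial $T_k$ just outside $[-1,1]$, as Wu and Yang (2019) do for support estimation.

For odd $k\ge3$, let $f(z)=T_k\big(1-z/(4\sqrt k)\big)-1$. This is a certificate, with three further properties.

- For $u\ge0$, we have $\pi(u)f(u)\ge-2$, with $\pi(u)$ as in Section A.2. This is clear for $u\le8\sqrt k$. For $u=8s\sqrt k$ with $s\ge1$, it follows from $|T_k(1-2s)|\le(4s)^k\le e^{4ks^2}$.
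- For $u\le0$, we have $f(u)\ge k^3u^2/108$. Indeed, all derivatives of $T_k$ at $1$ are nonnegative and $T_k''(1)=k^2(k^2-1)/3$.
- For a universal $C_1$, the function $e^{-C_1k}f$ is admissible, because $|f(z)|\le2\big(3+|z|/(2\sqrt k)\big)^k\le2\cdot3^ke^{\sqrt k|z|/6}$.

Lemma 13(c) and $M\le K+x$ now give
$$\frac{k^3}{108}\|\theta'_-\|^2\le2K+Ce^{C_1k}\sqrt{(K+x)x}.$$
Let $k$ be the largest odd integer at most $\ln K/(4C_1)$. Since $x\le\sqrt K$, the right side is at most $CK$. With $\|\theta-\theta'\|^2\le160\sqrt K$, this gives $\|\theta_-\|^2\le CK/\ln^3K$. ∎
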